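\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{trivlist}\item[] {\em Proof: }}{\hfill $\Box$ \end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{The Asymptotically Exact Trade-off between Accuracy, Power and Bit Rate in Mean-Field Feedback Control of Brownian Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mean-field feedback control, a monitor observes a swarm and broadcasts a velocity field. We determine the best accuracy that this architecture can deliver for a large finite swarm. We consider $N$ velocity-controlled robots with independent Brownian noise of constant intensity, a smooth bounded domain in $\mathbb R^n$, and a smooth positive target density. The error is the long-run mean-square distance from the empirical measure to the target, in a Sobolev norm of order $-s$ adapted to the target, where $n/2<s<n+1$. The average power per robot is fixed and exceeds the power needed to hold the target. The monitor shares a random seed with the robots and sends $r$ bits per unit time on a fixed schedule, where $r$ is at least a positive power of $N$. We prove that the least error is of order $N^{-1}\min(N,r)^{-(2s-n)/(n+2)}$, and we compute the leading constant for every limiting value of $r/N$. The lower bound allows the robots to have labels, unlimited memory and exact knowledge of their own trajectories. It is attained asymptotically by broadcasting one smooth velocity field.
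\end{abstract}

\begin{IEEEkeywords}
Data-rate theorems, Mean-field control, Performance limits, Swarm robotics.
\end{IEEEkeywords}

\section{Introduction}
Coverage and monitoring tasks require many robots to reach a prescribed spatial distribution and then keep it. Mean-field feedback does this with a velocity field computed from the current density \cite{eren,krishnan,elam}. Zheng, Han and Lin \cite{zheng} developed such a law for robots with Brownian noise. They proposed that a monitor collect the positions and broadcast the field, and they proved local input-to-state stability with respect to density estimation errors. In their simulation the error settles at a positive level. A stability theorem does not say how low this level can be made, how much power that takes, or how much information the broadcast must carry.

These questions cannot be answered from the mean-field PDE. If $\sigma$ is the noise intensity, the fixed field $\sigma\nabla\ln p^*$ already drives the Fokker--Planck equation to the target $p^*$ without any monitor. The robots then become independent samples of $p^*$, with mean-square error of order $1/N$. What a monitor can add in the long run is the suppression of this fluctuation.

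Two recent works on finite swarms are closest to ours. Kalise, Moschen and Pavliotis \cite{kalise} broadcast finitely many empirical moments of interacting agents and prove local stabilization down to the order of the sampling error. They also predict the residual level from a linearized model. Munoz \cite{munoz} shows that fully informed particles can beat independent samples in a one-dimensional control problem with a Wasserstein cost, and he finds the optimal exponent by balancing fluctuations against control energy. Neither work limits communication or proves an optimal constant.

Control over a channel of limited rate is well understood for linear plants \cite{nair,tatikonda,tanaka,kostina}, on the basis of causal rate-distortion theory \cite{gorbunov}. That theory does not apply directly here. A swarm has $N$ decision makers, and each has private information about the noise. Its density can be actuated only where robots happen to be, so the density dynamics are nonlinear. Finally, the number of relevant density modes grows with $N$.

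We solve the problem asymptotically, for constant noise, a smooth domain, a smooth positive target, and a target-adapted Sobolev error of order $-s$ with $n/2<s<n+1$. The power per robot is fixed above a holding threshold, and messages follow a deterministic schedule. There are three results. First, we prove a lower bound for every scheme of a given rate (Theorem \ref{thm:converse}). Its key step shows that the robots cannot use their private information collectively, to leading order. Second, we construct a broadcast law that meets the bound, using a shared random seed and a rate $r$ of at least a positive power of $N$ (Theorem \ref{thm:law}). Third, we obtain the optimal error with its constant (Theorem \ref{thm:main}). Its order is
\[
N^{-1}\min(N,r)^{-(2s-n)/(n+2)} .
\]
Thus a vanishing number of bits per robot already beats the sampling order. Communication is the bottleneck when $r\ll N$, and power is the bottleneck when $r\gg N$. To our knowledge, this is the first data-rate theorem for swarm density control.

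Several ingredients are borrowed. The formula for a single mode is the Gaussian rate-cost function of \cite{gorbunov,tatikonda,tanaka,kostina}, in continuous time. Coding by rejection sampling comes from \cite{harsha}; see also \cite{li}. Splitting a measure into $N$ pieces that are repeatedly coupled to the particles is used in \cite{munoz}. With unlimited rate, the Hopf--Cole transformation relates the problem to the ground state of a Bose gas, and our formula takes Bogoliubov's form \cite{lieb,seiringer}.

Section \ref{sec:pre} collects the tools, and Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:example} evaluates a planar example, and Section \ref{sec:end} concludes. Two technical lemmas are proved in the Appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and useful lemmas}
Let $\omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$ boundary. Let $p^*\in C^\infty(\bar\omega)$ be a strictly positive probability density, and put $\nu=p^*dx$. We write $\mu(f)=\int f\,d\mu$. The norm of $L^2(\nu)$ is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum on $\bar\omega$. For a random variable we put $[Z]_q=(\E|Z|^q)^{1/q}$. Constants $C$ do not depend on $N$ or on the control scheme. Any $x,y\in\bar\omega$ are joined in $\bar\omega$ by a path of length at most $C|x-y|$.

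Let $Af=-(p^*)^{-1}\nabla\cdot(p^*\nabla f)$, with the Neumann boundary condition. It has orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$ in $L^2(\nu)$ and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The semigroup $H_t=e^{-tA}$ has a symmetric kernel $H_t(x,y)$ with respect to $\nu$. Let $V_L$ be the span of the $\phi_k$ with $0<\lambda_k\le L^2$, and let $V_L'$ be the span of those with $L^2/4\le\lambda_k\le4L^2$. Put
\[
\Lambda=|\omega|\,|S^{n-1}|/(2\pi)^n ,\qquad |S^0|=2 .
\]

\begin{lemma}\label{lem:std}
(\textbf{Spectral estimates}).
\begin{itemize}
\item[(i)] (Weyl's law \cite{taylor}.) $\dim V_L\sim\Lambda L^n/n$ as $L\to\infty$.
\item[(ii)] (Elliptic regularity \cite{taylor}.) $\|f\|_{W^{j,2}}\le C_j\|A^{j/2}f\|$ for $f\in\bigcup_LV_L$ and $j\ge0$.
\item[(iii)] (Heat kernel \cite{garroni}.) For $j\le2$ and bounded $t>0$,
\[
|\nabla_x^jH_t(x,y)|\le Ct^{-(n+j)/2}e^{-|x-y|^2/(Ct)} .
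\]
\item[(iv)] (Multipliers \cite{duong}.) If $\varphi$ is smooth and supported in $[1/8,8]$, then $\|\varphi(A/L^2)f\|_\infty\le C\|\varphi\|_{C^{n+1}}\|f\|_\infty$ for all $L>0$.
\end{itemize}
\end{lemma}

We use two consequences. Suppose that $g$ is continuous on $(0,\infty)$, is $O(x^{-\alpha})$ at $0$ for some $\alpha<n$, and is $O(x^{-\alpha'})$ at infinity for some $\alpha'>n$. Then (i) gives, as $\kappa\to\infty$,
\begin{equation}\label{eq:weyl}
\kappa^{-n}\sum_{k\ge1}g(\sqrt{\lambda_k}/\kappa)\to\Lambda\int_0^\infty g(x)x^{n-1}dx .
\end{equation}
The same holds when $g$ is restricted to an interval. Next, factor out $H_{L^{-2}}$ and apply (iii) and (iv). For $f\in V_L'$, $j\le2$, $l\in\{-1,0,1\}$ and $t\ge0$, this gives
\begin{equation}\label{eq:band}
\|\nabla^jA^lH_tf\|_\infty\le CL^{j+2l}e^{-tL^2/C}\|f\|_\infty .
\end{equation}

Each main proof involves a frequency $\kappa=\kappa_N\to\infty$. We write $Z\prec z$ if $[Z]_q\le C_{q,\gamma}\kappa^\gamma z$ for all $q\ge1$ and $\gamma>0$, and we set
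\[
\tn f=\|\nabla f\|_\infty+\kappa^{-1}\|\nabla^2f\|_\infty .
\]
A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$.

\begin{lemma}\label{lem:sup}
Let $v_1\ge\dots\ge v_M\ge0$ and $j\ge0$. Then
\[
\sup_x\sum_{k=1}^Mv_k|\nabla^j\phi_k(x)|^2\le C_j\sum_{k=1}^Mv_k\lambda_k^j .
\]
Suppose also that $\lambda_M$ is at most a fixed power of $\kappa$, and that $[\sum\alpha_kZ_k]_q\le C_q(\sum v_k\alpha_k^2)^{1/2}$ for all $q$ and all $\alpha\in\mathbb R^M$. Then
$\|\nabla^j\sum Z_k\phi_k\|_\infty\prec(\sum v_k\lambda_k^j)^{1/2}$.
\end{lemma}
\begin{proof}
On the span of $\phi_1,\dots,\phi_m$, Lemma \ref{lem:std}(ii) and Sobolev interpolation give $\|\nabla^jf\|_\infty\le C\lambda_m^{n/4+j/2}\|f\|$. By duality and Weyl's law,
\[
\sum_{k=1}^m|\nabla^j\phi_k(x)|^2\le C\lambda_m^{n/2+j}\le C\sum_{k=1}^m\lambda_k^j .
\]
Summation by parts proves the first claim. For the second, put $F=\nabla^j\sum Z_k\phi_k$ and $L=1+\sqrt{\lambda_M}$. For $q>n$,
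\[
\|F\|_\infty^q\le C_qL^n\int_\omega\big(|F|^q+L^{-q}|\nabla F|^q\big)dx .
\]
Take expectations, use the first claim for $j$ and $j+1$, and choose $q$ large.
\end{proof}

\subsection{Simulation of a Gaussian channel}
The next lemma is a fixed-length version of the rejection sampling code in \cite{harsha}. The dimension of $x$ is arbitrary.

\begin{lemma}\label{lem:code}
Let $0<\varepsilon\le1$ and $\varepsilon^2\ell\ge4$. Take a codebook of $\lceil e^{(1+2\varepsilon)\ell}\rceil$ independent standard Gaussian vectors. Given $x$ with $|x|^2\le2\ell$, one can select a codeword whose law is within $2e^{-\varepsilon^2\ell/4}$ of $\mathcal N(x,\mathrm{Id})$ in total variation.
\end{lemma}
\begin{proof}
Let $f(y)=e^{x\cdot y-|x|^2/2-(1+\varepsilon)\ell}$. Accept each codeword $y$ independently with probability $f(y)1_{\{f(y)\le1\}}$, and select the first accepted one. Its law is $\mathcal N(x,\mathrm{Id})$ conditioned on $\{f\le1\}$. The Gaussian tail bound shows that $\{f>1\}$ has $\mathcal N(x,\mathrm{Id})$-probability at most $e^{-\varepsilon^2\ell/4}$. Hence each codeword is accepted with probability at least $\frac12e^{-(1+\varepsilon)\ell}$. All are rejected with probability at most $\exp(-\frac12e^{\varepsilon\ell})\le e^{-\varepsilon^2\ell/4}$.
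\end{proof}

\section{Problem formulation}\label{sec:problem}
We use the robot model of \cite{zheng} with constant $\sigma>0$:
\begin{equation}\label{eq:sde}
dX_i=u_i\,dt+\sqrt{2\sigma}\,dB_i+\boldsymbol n(X_i)\,dl_i,\quad i=1,\dots,N .
\end{equation}
The $B_i$ are independent Brownian motions for a filtration $(\mathcal F_t)$, and the last term is the normal reflection at $\partial\omega$ \cite{lions}. The initial positions are arbitrary. The field $\mathcal F_0$ contains them and a random seed. The empirical measure is $\mu_t=N^{-1}\sum_i\delta_{X_i(t)}$.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of deterministic times $t_j\uparrow\infty$, finite alphabets $\mathcal A_j$, $\mathcal F_{t_j}$-measurable messages $m_j\in\mathcal A_j$, and progressively measurable controls $u_i$. For each $i$ and $t$, the pair $(X_i(t),u_i(t))$ must be a measurable function of the data in $\mathcal F_0$, the path $B_i|_{[0,t]}$, and the messages with $t_j\le t$. The \emph{rate} is
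\[
\mathcal R=\limsup_{T\to\infty}\frac1T\sum_{t_j\le T}\log_2|\mathcal A_j| .
\]
\end{definition}

Fix $s$ with $n/2<s<n+1$, and define
\[
\|\mu-\nu\|_{-s}^2=\sum_{k\ge1}\lambda_k^{-s}\mu(\phi_k)^2 .
\]
By Lemma \ref{lem:sup}, this is bounded over all probability measures $\mu$. Write $\av Z=T^{-1}\int_0^T\E Z(t)\,dt$. The \emph{error} and the \emph{power} of a scheme are
\[
\mathcal E=\limsup_{T\to\infty}\av{\|\mu-\nu\|_{-s}^2},\qquad
\mathcal P=\limsup_{T\to\infty}\Big\langle\frac1N\sum_i|u_i|^2\Big\rangle .
\]

\begin{remark}
The monitor may use the entire history of the swarm. Each robot may use its own rule, its own trajectory and all past messages, provided that its closed loop has a strong solution. The norm $\|\mu-\nu\|_{-s}$ is the largest error made when the swarm averages a function $f$ with $\|A^{s/2}f\|\le1$. For $s=(n+1)/2$ it is the target-adapted analogue of the coverage metric in \cite{mathew}.
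\end{remark}

\begin{problem}
Find the behavior, as $N\to\infty$, of
\[
E_N(P,r)=\inf\{\mathcal E:\ \mathcal P\le P,\ \mathcal R\le r\}.
\]
For $r=\infty$, the infimum is over all progressively measurable controls, with no restriction on information.
\end{problem}

\section{Main results}\label{sec:main}
\subsection{The trade-off between accuracy, power and rate}
Define the holding power and an exponent by
\[
P_0=\sigma^2\int_\omega\frac{|\nabla p^*|^2}{p^*}dx,\qquad\theta=\frac{2s-n}{n+2}\in(0,1).
\]
For $x>0$ and $b\ge0$, put
\begin{equation}\label{eq:profile}
a(x)=\sqrt{1+x^{-2s-2}}-1,\qquad D(x)=\min\{1,b/a(x)\}.
\end{equation}
These will be the feedback gain and the relative description error of a mode with rescaled frequency $x$. The associated error, power and rate are
\begin{align*}
\mathsf e(b)&=\int_0^\infty\Big(D+\frac{1-D}{1+a}\Big)x^{n-1-2s}dx,\\
\mathsf p(b)&=\int_0^\infty\frac{a^2(1-D)}{1+a}\,x^{n+1}dx,\\
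\mathsf r(b)&=\int_0^\infty\Big(\frac1D-1\Big)x^{n+1}dx .
\end{align*}
Since $n/2<s<n+1$, these integrals are finite and continuous in $b$, except that $\mathsf r(0)=\infty$. Comparing integrands gives $1/b\le\mathsf r(b)/\mathsf p(b)\le(1+b)/b^2$. So this ratio takes every value in $(0,\infty)$. We also put
\[
\mathsf e_*=\frac{s+1}{(n+1-s)(2s-n)} .
\]

\begin{theorem}\label{thm:main}
(\textbf{Optimal error}). Fix $P>P_0$ and $\gamma>0$, and let $N^\gamma\le r_N\le\infty$. Set
\[
Q_N=N(P-P_0)/\sigma^2,\qquad I_N=r_N\ln2/\sigma .
\]
(a) If $I_N/Q_N\to0$, then
\begin{equation}\label{eq:a}
E_N(P,r_N)\sim\frac{\Lambda\mathsf e_*}N\Big(\frac{\theta\Lambda\mathsf e_*}{I_N}\Big)^\theta .
\end{equation}
(b) If $I_N/Q_N\to\rho\in(0,\infty]$, let $b\ge0$ satisfy $\mathsf r(b)/\mathsf p(b)=\rho$. Then
\begin{equation}\label{eq:b}
E_N(P,r_N)\sim\frac{\Lambda\mathsf e(b)}N\Big(\frac{\Lambda\mathsf p(b)}{Q_N}\Big)^\theta .
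\end{equation}
Both statements hold for all initial positions. They remain true if all robots must follow one velocity field, smooth in space and determined by the seed and the messages. Without any assumption on $I_N/Q_N$, we have $E_N(P,r_N)\asymp N^{-1}\min(N,r_N)^{-\theta}$.
\end{theorem}

The proof is completed in Section \ref{sec:finish}. Changing time to $\sigma t$ divides power by $\sigma^2$ and rate by $\sigma$. We therefore take $\sigma=1$ in the rest of this section and in the Appendices. In time averages, $T\to\infty$ comes first, and we omit terms that vanish in this limit for fixed $N$. The symbol $o(1)$ refers to $N\to\infty$.

Write $u_i=\nabla\ln p^*(X_i)+w_i$ and $\mathcal Q=\limsup_T\av{\sum_i|w_i|^2}$. By It\^o's formula and the Neumann condition, the modes $\xi_k=\sqrt N\mu(\phi_k)$, $k\ge1$, satisfy
\begin{equation}\label{eq:mode}
d\xi_k=(-\lambda_k\xi_k+c_k)\,dt+dY_k,
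\end{equation}
where
\begin{align*}
c_k&=N^{-1/2}\sum_iw_i\cdot\nabla\phi_k(X_i),\\
dY_k&=\sqrt{2/N}\sum_i\nabla\phi_k(X_i)\cdot dB_i .
\end{align*}

\begin{lemma}\label{lem:power}
(\textbf{Holding power}). Consider controls for which $\mathcal E\to0$ and one of $\mathcal P$ and $\mathcal Q/N$ is bounded. Then $\mathcal P=P_0+\mathcal Q/N+o(1)$.
\end{lemma}
\begin{proof}
Let $G=\ln p^*$. Since $\nabla G$ is bounded, so are both $\mathcal P$ and $\mathcal Q/N$. Finite combinations of eigenfunctions are dense in $C(\bar\omega)$ and in $W^{1,2}(\omega)$. In particular, $\av{|(\mu-\nu)(g)|}\to0$ for each continuous $g$. Thus $\av{\mu(|\nabla G|^2)}\to P_0$, and only the cross term in $|u_i|^2$ remains.

Given $\varepsilon>0$, choose a finite combination $f$ with $\|\nabla(G-f)\|\le\varepsilon$. By \eqref{eq:mode},
\[
\Big\langle\frac1N\sum_iw_i\cdot\nabla f(X_i)\Big\rangle=\av{\mu(Af)}\to\nu(Af)=0 .
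\]
By Cauchy--Schwarz, replacing $f$ with $G$ changes the left side by at most $(\mathcal Q/N)^{1/2}(\varepsilon+o(1))$.
\end{proof}

\subsection{A lower bound for all schemes}
The input $c=(c_k)$ depends on the private information of every robot. We first show that it is nevertheless almost determined by the past and the recent messages.

Let $\mathcal B$ be a set of $M$ positive indices. For $c\in\mathbb R^{\mathcal B}$, put
\[
|c|_*=\sup\Big\{\sum_{k\in\mathcal B}c_kf_k:\ \Big\|\nabla\sum_{k\in\mathcal B}f_k\phi_k\Big\|_\infty\le1\Big\}.
\]
In the next two lemmas, $[t_\circ,t'')$ is a time interval whose messages have at most $e^\ell$ joint values. For $t$ in this interval, $\mathcal G_t$ is generated by $\mathcal F_{t_\circ}$ and the messages sent in $(t_\circ,t]$.

\begin{lemma}\label{lem:private}
(\textbf{Private information}). With a universal constant $C$,
\[
\big[\,|c(t)-\E(c(t)|\mathcal G_t)|_*\big]_{3/2}\le C\sqrt{M+\ell}\,\Big(\frac1N\sum_i\E|w_i(t)|^2\Big)^{1/2}.
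\]
\end{lemma}
\begin{proof}
Condition on $\mathcal F_{t_\circ}$. Let $m$ be the string of messages sent in $(t_\circ,t]$, with probabilities $\pi_m$. Let $\mathbf B$ collect the increments of the $B_i$ on $[t_\circ,t]$. Its law $\mathbb W$ is a product over $i$. Given $m$, draw an independent copy $\mathbf B'$ from the conditional law of $\mathbf B$. Let $X_i',w_i',c'$ be the values at time $t$ computed from $(\mathbf B',m)$. Put
\[
\Sigma^2=\frac2N\sum_i\big(|w_i|^2+|w_i'|^2\big),\qquad\Theta=\frac{|c-c'|_*}{2\Sigma},
\]
with $\Theta=0$ if $\Sigma=0$.

First fix $m$, and give $(\mathbf B,\mathbf B')$ the law $\mathbb W\otimes\mathbb W$. Let $f=\sum_{\mathcal B}f_k\phi_k$ satisfy $\|\nabla f\|_\infty\le1$. Then $\sum(c_k-c_k')f_k$ is the sum over $i$ of
\[
N^{-1/2}\big(w_i\cdot\nabla f(X_i)-w_i'\cdot\nabla f(X_i')\big).
\]
By Definition \ref{def:scheme}, exchanging the $i$th components of $\mathbf B$ and $\mathbf B'$ changes the sign of the $i$th term and leaves the others and $\Sigma$ unchanged. The squares of the terms sum to at most $\Sigma^2$. Hoeffding's inequality bounds by $2e^{-x^2/2}$ the probability that the sum exceeds $x\Sigma$ in absolute value. The unit ball of the norm $\|\nabla f\|_\infty$ has a $\frac12$-net with at most $5^M$ points. Hence $\Theta>x$ has probability at most $p=2\cdot5^Me^{-x^2/2}$.

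Under the true law, the conditional law of $\mathbf B$ given $m$ is at most $\mathbb W/\pi_m$. The true probability of $\Theta>x$ is therefore at most
\[
\sum_m\pi_m\min(1,p/\pi_m^2)\le e^\ell\sqrt p .
\]
Thus $[\Theta]_6\le C\sqrt{M+\ell}$. Finally, $c-\E(c|\mathcal G_t)$ is the conditional expectation of $c-c'$ given $\mathcal F_{t_\circ}$, $m$ and $\mathbf B$. The inequalities of Jensen and H\"older bound the left side of the claim by $2[\Theta]_6[\Sigma]_2$.
\end{proof}

The next lemma is a continuous-time form of the entropy argument used in data-rate theory \cite{nair,kostina}.

\begin{lemma}\label{lem:entropy}
(\textbf{Entropy balance}). Let $d\zeta_k=-\lambda_k\zeta_kdt+dZ_k$ for $k\in\mathcal B$, where the $Z_k/\sqrt{2\lambda_k}$ are independent standard $(\mathcal F_t)$-Brownian motions. Put $D_k(t)=\E\operatorname{Var}(\zeta_k(t)|\mathcal G_t)$. For $t_\circ<t'<t''$,
\[
\int_{t'}^{t''}\sum_k\lambda_k\Big(\frac1{D_k}-1\Big)dt\le\ell-\frac12\sum_k\ln\big(1-e^{-2\lambda_k(t'-t_\circ)}\big).
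\]
\end{lemma}
\begin{proof}
Let $S(t)$ be the conditional differential entropy of $\zeta(t)$ given $\mathcal G_t$. Given $\mathcal F_{t_\circ}$ alone, the entropy is
\[
S_\circ(t)=\frac12\sum_k\ln\big(2\pi e(1-e^{-2\lambda_k(t-t_\circ)})\big).
\]
Conditioning on a message lowers entropy by an amount between $0$ and $\ln|\mathcal A_j|$. So $S\le\frac M2\ln(2\pi e)$. Also, $S_\circ(t')-S(t')$ and all later downward jumps of $S$ add up to at most $\ell$.

Between messages, the conditional density $f$ solves $\partial_tf=\sum_k\lambda_k\partial_k(\partial_kf+z_kf)$. De Bruijn's identity, the Cram\'er--Rao inequality \cite{cover} and Jensen's inequality give
\[
\dot S=\sum_k\lambda_k\Big(\E\int\frac{(\partial_kf)^2}f\,dz-1\Big)\ge\sum_k\lambda_k\Big(\frac1{D_k}-1\Big).
\]
Integrate from $t'$ to $t''$.
\end{proof}

\begin{theorem}\label{thm:converse}
(\textbf{Lower bound}). In cases (a) and (b) of Theorem \ref{thm:main}, $E_N(P,r_N)$ is at least $1-o(1)$ times the right side of \eqref{eq:a} or \eqref{eq:b}, respectively. Here the condition $r_N\ge N^\gamma$ may be replaced by $r_N\to\infty$.
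\end{theorem}
\begin{proof}
Define $\kappa$ by $\theta\Lambda\mathsf e_*\kappa^{n+2}=I_N$ in case (a), and by $\Lambda\mathsf p(b)\kappa^{n+2}=Q_N$ in case (b). Then $\kappa\to\infty$ and $\kappa^{n+2}\le CN$. We must prove that $\liminf N\mathcal E\kappa^{2s-n}$ is at least $\Lambda\mathsf e_*$ or $\Lambda\mathsf e(b)$. Passing to a subsequence, we may assume that this quantity is bounded. Together with Lemma \ref{lem:power}, this gives
\begin{equation}\label{eq:apriori}
\kappa^{2s+2}\mathcal E\le C,\qquad\mathcal Q\le(1+o(1))Q_N .
\end{equation}
Fix $J>1$ and let $\mathcal B=\{k:\kappa/J\le\sqrt{\lambda_k}\le J\kappa\}$, so that $M\le C\kappa^n$. Constants may depend on $J$, and sums over $k$ run over $\mathcal B$. Put $q_k=\kappa^{2s+2}\lambda_k^{-s}\asymp\kappa^2$.

\emph{Step 1: a Gaussian reference.} A coupling $\Gamma$ of $\mu$ and $\nu$ can be written as $N^{-1}\sum_i\delta_{X_i}\otimes\nu_i$, where the $\nu_i$ are probability measures with average $\nu$. Choose it so that
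\[
W=\int\min(1,\kappa|x-y|)\,d\Gamma
\]
is within $1/N$ of the infimum. The cost is Lipschitz in the positions, so the $\nu_i$ can be taken constant on each cell of a finite Borel partition of $\bar\omega^N$.

Compare $\mu$ first with its heat smoothing at time $t$, and then compare the latter with $\nu$ in total variation. This gives
\[
W\le C\kappa\sqrt t+Ct^{-s/2}\|\mu-\nu\|_{-s}+1/N .
\]
With $\sqrt t=\kappa^{-1-1/(s+1)}$ and \eqref{eq:apriori}, we obtain
\begin{equation}\label{eq:W}
\av{W^2}\le C\kappa^{-2/(s+1)} .
\end{equation}

Consider the martingales $\sqrt{2/N}\sum_i\int\nu_i(\nabla\phi_k)\cdot dB_i$. By Jensen's inequality, their covariation matrix per unit time is at most $\operatorname{diag}(2\lambda_k)$. Enlarge the filtration by an independent Brownian motion, and add its integral against the square root of the difference of these matrices. By L\'evy's theorem, the resulting martingales $Z_k$ are as in Lemma \ref{lem:entropy}. The quadratic variation of $Y_k-Z_k$ grows at the rate
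\[
2\int|\nabla\phi_k(x)-\nabla\phi_k(y)|^2d\Gamma .
\]
By Lemma \ref{lem:sup}, these rates sum to at most $C\kappa^{n+2}W$.

Let $d\zeta_k=-\lambda_k\zeta_kdt+dZ_k$, with independent standard Gaussian initial values. Then $\zeta(t)$ is a standard Gaussian vector for every $t$. Put $y_k(t)=\int_0^te^{-\lambda_k(t-t')}c_k(t')dt'$. By \eqref{eq:mode}, the process $\xi_k-y_k-\zeta_k$ decays at rate $\lambda_k$ and is driven by $Y_k-Z_k$. Hence
\begin{equation}\label{eq:close}
\sum_k\lambda_k\av{(\xi_k-y_k-\zeta_k)^2}\le C\kappa^{n+2}\av W=o(\kappa^{n+2}).
\end{equation}

\emph{Step 2: the shared information.} In case (b) with $b=0$, let $\mathcal G_t=\mathcal F_t$. In all other cases $I_N\le C\kappa^{n+2}$. We then divide time into blocks of length $1/\kappa$, and on each block we define $\mathcal G_t$ as before Lemma \ref{lem:private}. In every case $(\mathcal G_t)$ is a subfiltration of $(\mathcal F_t)$. Put
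\begin{gather*}
\hat\zeta_k=\E(\zeta_k|\mathcal G_t),\qquad\tilde\zeta_k=\zeta_k-\hat\zeta_k,\qquad\hat c_k=\E(c_k|\mathcal G_t),\\
D_k(t)=\E\tilde\zeta_k^2\le1,\qquad\bar D_k=\av{D_k}.
\end{gather*}
Define $\hat y_k$ like $y_k$, with $\hat c_k$ in place of $c_k$. By the tower property, $d\hat\zeta_k=-\lambda_k\hat\zeta_kdt+d\hat Z_k$ for a square-integrable $(\mathcal G_t)$-martingale $\hat Z_k$. Since $\E\hat\zeta_k^2=1-D_k$, the average quadratic variation of $\hat Z_k$ per unit time is $2\lambda_k(1-\bar D_k)$.

When blocks are used, let $\mathcal T$ be the set of times at least $\kappa^{-2}$ after the start of their block. It has density $1-1/\kappa$. Summing Lemma \ref{lem:entropy} over the blocks gives
\begin{equation}\label{eq:info}
\Big\langle1_{\mathcal T}\sum_k\lambda_k\Big(\frac1{D_k}-1\Big)\Big\rangle\le I_N+C\kappa^{n+1}.
\end{equation}

\emph{Step 3: a test process.} In case (a), let $\chi_k=0$. In case (b), let $a_k=a(\sqrt{\lambda_k}/\kappa)$, so that $q_k=\lambda_ka_k(2+a_k)$, and let
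\[
\chi_k(t)=\hat\zeta_k(t)-\lambda_ka_k\int_0^te^{-\lambda_k(1+a_k)(t-t')}\hat\zeta_k(t')dt' .
\]
In that case $d\chi_k=-\lambda_k(1+a_k)\chi_kdt+d\hat Z_k$. In both cases put $\zeta_k^*=\tilde\zeta_k+\chi_k$.

On $\mathcal B$ we have $\lambda_k\asymp\kappa^2$ and $a_k\le C$. The inequalities of Jensen and Minkowski therefore bound $[\sum\alpha_k\chi_k]_q$ and $[\sum\alpha_k\zeta_k^*]_q$ by $C_q|\alpha|$. By Lemma \ref{lem:sup},
\[
\Big\|\nabla\sum_kq_ke^{-\lambda_k(t-t')}\zeta_k^*(t)\phi_k\Big\|_\infty\prec\kappa^{n/2+3}e^{-\kappa^2(t-t')/J^2}.
\]
Pair the coefficients of this function with $c(t')-\hat c(t')$ and integrate over $t'\le t$. When blocks are used, the average of $\ell$ over the blocks is at most $I_N/\kappa$. H\"older's inequality, Lemma \ref{lem:private} and Cauchy--Schwarz in time then give
\begin{align*}
\Big|\sum_kq_k\av{(y_k-\hat y_k)\zeta_k^*}\Big|
&\le C\kappa^{n/2+5/4}\Big(M+\frac{I_N}\kappa\Big)^{1/2}\Big(\frac{\mathcal Q}N\Big)^{1/2}\\
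&\le C\kappa^{n+7/4}.
\end{align*}
When $\mathcal G_t=\mathcal F_t$, the left side is zero.

Together with \eqref{eq:close}, this allows us to replace $\xi_k$ by $\zeta_k+\hat y_k$ in $\sum q_k\av{\xi_k\zeta_k^*}$, with an error $o(\kappa^{n+2})$. Now $\xi_k^2\ge2\xi_k\zeta_k^*-(\zeta_k^*)^2$, and $\tilde\zeta_k$ is orthogonal to $\mathcal G_t$-measurable variables. Therefore
\begin{align}\label{eq:err}
\kappa^{2s+2}N\mathcal E\ge{}&\sum_kq_k\big(\bar D_k+2\av{(\hat\zeta_k+\hat y_k)\chi_k}-\av{\chi_k^2}\big)\nonumber\\
&-o(\kappa^{n+2}).
\end{align}

\emph{Step 4: case (a).} Here $\chi=0$. Combine \eqref{eq:err} and \eqref{eq:info}, and discard the nonnegative contribution of times outside $\mathcal T$. With $x_k=\sqrt{\lambda_k}/\kappa$, we get
\[
\kappa^{2s+2}N\mathcal E+I_N\ge\kappa^2\sum_kg(x_k)-o(\kappa^{n+2}),
\]
where $g(x)=\min_{0<D\le1}\{x^{-2s}D+x^2(1/D-1)\}$. The minimizer is $D=\min(1,x^{s+1})$. For this choice, the two terms integrate against $x^{n-1}dx$ to $\mathsf e_*$ and $\theta\mathsf e_*$. Apply \eqref{eq:weyl}, let $J\to\infty$, and subtract $I_N=\theta\Lambda\mathsf e_*\kappa^{n+2}$. This proves the claim in case (a).

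\emph{Step 5: case (b).} Let $F=\sum a_k\chi_k\phi_k$. Expanding $\sum_i|w_i+N^{-1/2}\nabla F(X_i)|^2\ge0$ gives
\[
\sum_i|w_i|^2\ge-2\sum_ka_kc_k\chi_k-\mu(|\nabla F|^2).
\]
The coupling $\Gamma$ shows that
\[
\mu(|\nabla F|^2)\le\sum_k\lambda_ka_k^2\chi_k^2+C\tn F^2W .
\]
By Lemma \ref{lem:sup}, $\tn F^2\prec\kappa^{n+2}$. Using \eqref{eq:W} and the $\mathcal G_t$-measurability of $\chi_k$, we obtain
\begin{equation}\label{eq:pow}
\mathcal Q\ge-\sum_k\big(2a_k\av{\hat c_k\chi_k}+\lambda_ka_k^2\av{\chi_k^2}\big)-o(\kappa^{n+2}).
\end{equation}

Apply the product rule to $\chi_k^2$ and to $(\hat\zeta_k+\hat y_k)\chi_k$. For fixed $N$ the terminal terms are $O(\sqrt T)$, so they disappear from the averages. Thus
\begin{align*}
(1+a_k)\av{\chi_k^2}&=1-\bar D_k,\\
\lambda_k(2+a_k)\av{(\hat\zeta_k+\hat y_k)\chi_k}-\av{\hat c_k\chi_k}&=2\lambda_k(1-\bar D_k).
\end{align*}
When we add \eqref{eq:err} and \eqref{eq:pow}, these identities remove the unknown control:
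\[
\kappa^{2s+2}N\mathcal E+\mathcal Q\ge\sum_k\lambda_k(2a_k+a_k^2\bar D_k)-o(\kappa^{n+2}).
\]

If $b>0$, combine this with $b^2$ times \eqref{eq:info}. The function $2a+a^2D+b^2(1/D-1)$ is minimized over $(0,1]$ by the $D$ in \eqref{eq:profile}. Moreover,
\[
2a+a^2D=a(2+a)\Big(D+\frac{1-D}{1+a}\Big)+\frac{a^2(1-D)}{1+a}.
\]
As in Step 4, the lower limit of $\kappa^{-n-2}(\kappa^{2s+2}N\mathcal E+Q_N+b^2I_N)$ is at least $\Lambda(\mathsf e(b)+\mathsf p(b)+b^2\mathsf r(b))$. The power and rate terms cancel by the choice of $\kappa$ and $b$. If $b=0$, the same argument applies with $D=0$ and without the rate terms.
\end{proof}

\begin{remark}
Both resources are necessary. If $P<P_0$, Lemma \ref{lem:power} shows that $E_N(P,\infty)$ stays away from zero. If $P>P_0$ and $r<\infty$ are fixed, then $E_N(P,r)\asymp1/N$. The upper bound follows by taking $w_i=0$. If $NE_N(P,r)$ tended to zero along a subsequence, monotonicity in $r$ would contradict Theorem \ref{thm:converse} for a sufficiently slowly growing $r_N$.
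\end{remark}

\subsection{A broadcast law that attains the bound}
\begin{theorem}\label{thm:law}
(\textbf{Broadcast law}). Fix $b\in(0,\infty)$ and $\gamma>0$, and let $N^\gamma\le\kappa^{n+2}\le CN$. There is a scheme in which
\begin{equation}\label{eq:law}
u_i=\nabla\ln p^*(X_i)+N^{-1/2}\nabla\Psi_t(X_i),
\end{equation}
with $\Psi_t\in V_{C\kappa}$ determined by the seed and the messages, such that from all initial positions
\begin{align*}
N\mathcal E&\le(1+o(1))\Lambda\mathsf e(b)\kappa^{n-2s},\\
\mathcal Q&\le(1+o(1))\Lambda\mathsf p(b)\kappa^{n+2},\\
\mathcal R\ln2&\le(1+o(1))\Lambda\mathsf r(b)\kappa^{n+2}.
\end{align*}
\end{theorem}

Under \eqref{eq:law}, with $\Psi_k=\nu(\Psi\phi_k)$, the input in \eqref{eq:mode} is
\begin{equation}\label{eq:dist}
c_k=\lambda_k\Psi_k+d_k,\qquad d_k=(\mu-\nu)(\nabla\Psi\cdot\nabla\phi_k).
\end{equation}
The law has two loops. The main loop counteracts the noise $Y$. A correction loop of much smaller rate cancels the nonlinear term $d$. The monitor can compute both $Y$ and $d$ from the observed positions.

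\begin{proof}
\emph{Step 1: parameters.} Fix $\eta>0$ such that
\begin{equation}\label{eq:eta}
\max\Big\{8,\frac{10s}{2s-n}\Big\}\,\eta<\frac1n-\frac1{n+2}.
\end{equation}
Put
\[
\delta=N^{-\eta},\quad h=N^{-1/n+4\eta},\quad K=\delta/h,\quad U=N^{\eta/4}\kappa^{(n+2)/2}.
\]
Then $K/\kappa\to\infty$ and $NK^{-2s}=o(\kappa^{n-2s})$. In this proof, $M=\dim V_K$.

Let $\{x_j\}$ be a maximal $h$-separated subset of $\bar\omega$. Divide the functions $(2-|x-x_j|/h)_+$ by their sum to obtain a partition of unity $\psi_j$, with $|\nabla\psi_j|\le C/h$. Call $\mu$ \emph{balanced} if
\[
|(\mu-\nu)(\psi_j)|<\delta h^n\quad\text{for all }j.
\]

Choose a smooth $\varphi$ supported in $[1/4,4]$ with $\sum_{j\in\mathbb Z}\varphi(4^jx)=1$ for $x>0$. Let $L$ range over those of $K,K/2,\dots$ that are at least $\sqrt{\lambda_1}/2$. There are $O(\ln N)$ of them. Put
\[
d^L=\sum_k\varphi(\lambda_k/L^2)d_k\phi_k\in V_L' .
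\]
For $k\le M$, the $k$th coefficient of $\sum_Ld^L$ is $d_k$. Lemma \ref{lem:bal} in the Appendices shows that if $\mu$ is balanced and $\tn\Psi\le U$, then
\begin{gather}
\mu(|\nabla f|^2)\le(1+C\delta)\|\nabla f\|^2\quad\text{for }f\in V_K,\label{eq:samp}\\
\|d^L\|_\infty\le\beta_L:=C_1\delta LU,\label{eq:dL}\\
\sum_{k>M}\lambda_k^{-s}\xi_k^2\le CNK^{-2s}.\label{eq:tail}
\end{gather}

The scheme is periodic. Each period has a rest phase of length $(\ln N)^2$, with $\Psi=0$, followed by an active phase of length $N^3$. Time is measured from the start of an active phase, when all controller variables are reset to zero. During the rest phase the robots move independently, and $H_t\le1+Ce^{-\lambda_1t}$ for $t\ge1$. So for large $N$, whatever happened earlier, the law of $X(0)$ is at most $2\nu^{\otimes N}$.

During the active phase, the robots compute
\[
\Psi=\Psi^0+\sum_L\Psi^L
\]
from the two loops below. They apply it if $\tn\Psi<U$, and they apply zero otherwise. The field is smooth in space, so the closed loop has a strong solution \cite{lions} and satisfies Definition \ref{def:scheme}.

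\emph{Step 2: the main loop.} For $k\le M$, let $a_k$ and $D_k$ be the values of \eqref{eq:profile} at $\sqrt{\lambda_k}/\kappa$. Call $k$ \emph{coded} if $a_k>b$. Coded modes satisfy $\lambda_k\le C\kappa^2$. Put $\iota_k=\lambda_k(1/D_k-1)$. By \eqref{eq:weyl},
\[
I:=\sum_k\iota_k\sim\Lambda\mathsf r(b)\kappa^{n+2}.
\]
For coded modes, both $\iota_k$ and $\lambda_k(1+a_k)$ are at most $C\kappa^{s'}$, where $s'=\max(2,s+1)<n+2$. Set
\[
\Delta=\kappa^{-(s'+n+2)/2},\qquad\varrho_k^2=(e^{2\lambda_k\Delta}-1)(1/D_k-1).
\]
Then $\Delta\kappa^{s'}$ and $(\Delta I)^{-1}$ are bounded by a negative power of $N$. Also $\varrho_k^2=2\Delta\iota_k(1+O(\Delta\kappa^2))$, and $\varrho_k=0$ for uncoded modes.

The monitor stores variables $\tilde\zeta_k$, and everyone stores variables $\chi_k$. Between positive multiples of $\Delta$,
\[
d\tilde\zeta_k=-\lambda_k\tilde\zeta_kdt+dY_k,\qquad\dot\chi_k=-\lambda_k(1+a_k)\chi_k .
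\]
At each positive multiple of $\Delta$, the monitor forms the vector
\[
\mathsf x_k=\varrho_k\tilde\zeta_k\big/\sqrt{D_k(1-\varrho_k^2)} .
\]
It applies Lemma \ref{lem:code} with $\varepsilon=1/\ln N$, $\ell=(1+\varepsilon)\Delta I$, and a fresh codebook from the seed. It broadcasts the index of the selected codeword $\mathsf y$, or any index if the selection fails. The amount $\varrho_k\sqrt{D_k(1-\varrho_k^2)}\,\mathsf y_k$ is then subtracted from $\tilde\zeta_k$ and added to $\chi_k$. Finally,
\[
\Psi^0=-\sum_ka_k\chi_k\phi_k .
\]
This loop uses $(1+o(1))I$ nats per unit time.

\emph{Step 3: the correction loop.} For $L>\kappa$, let $\Psi^L=0$. For $L\le\kappa$, put
\[
\Delta_L=N^{\eta/4}\kappa^{-s-1}L^{s-1},\qquad\Xi^L(t)=\int_0^t(d^L+A\Psi^L)\,dt' .
\]
In $(V_L',\|\cdot\|_\infty)$, the ball of radius $2\beta_L\Delta_L$ contains a $\beta_L\Delta_L$-net with at most $5^{\dim V_L'}$ points. Initially $\Psi^L=0$. At each positive multiple of $\Delta_L$, the monitor broadcasts a net point $\hat\Xi$ nearest to $\Xi^L$. Until the next multiple, $\Psi^L=-A^{-1}\hat\Xi/\Delta_L$. Since $s<n+1$, the rate of this loop is at most
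\[
C\sum_{L\le\kappa}L^n/\Delta_L\le CN^{-\eta/4}\kappa^{n+2}.
\]
This proves the bound on $\mathcal R$. By \eqref{eq:band}, we always have
\begin{equation}\label{eq:small}
\sum_L\tn{\Psi^L}\le C\delta U\ln N=o(\kappa^{(n+2)/2}).
\end{equation}

\emph{Step 4: the linear part.} For the analysis, reveal each codebook only when it is used. By Lemma \ref{lem:code} and maximal coupling, each transmission has an associated standard Gaussian vector $\mathsf g$, independent of the past. Whenever $|\mathsf x|^2\le2\ell$, we have $\mathsf y=\mathsf x+\mathsf g$ except with negligible conditional probability.

Let $\tau$ be the first time at which $\mathsf y\ne\mathsf x+\mathsf g$, or $\tn\Psi\ge U$, or $\mu$ is not balanced. From now on, $\tilde\zeta$, $\chi$, $\mathsf x$ and $\Psi^0$ denote the \emph{ideal} processes. These are driven by $Y(\cdot\wedge\tau)$ and always use $\mathsf y=\mathsf x+\mathsf g$. They agree with the actual processes before $\tau$.

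Let $\mathcal L$ be a linear functional of $(\tilde\zeta,\chi)$ at a fixed time. It is a linear functional of the increments of $Y(\cdot\wedge\tau)$ and of the vectors $\mathsf g$, with deterministic coefficients. By \eqref{eq:samp}, the covariation matrix of $Y(\cdot\wedge\tau)$ per unit time is at most $(1+C\delta)\operatorname{diag}(2\lambda_k)$. The exponential supermartingale gives
\begin{equation}\label{eq:subg}
\E e^{\mathcal L}\le\exp\big(\tfrac12(1+C\delta)\operatorname{Var}_G\mathcal L\big).
\end{equation}
Here $\operatorname{Var}_G$ is computed with the $Y_k$ replaced by independent Brownian motions of variance $2\lambda_kt$. We increase it further by giving each $\tilde\zeta_k(0)$ the law $\mathcal N(0,(1-\varrho_k^2)D_k)$, independently.

In this Gaussian system, different modes are independent. By the choice of $\varrho_k$ and induction, $\tilde\zeta_k$ has variance $D_k$ just before each transmission. The transferred amount has variance $\varrho_k^2D_k$, and its covariance with $\tilde\zeta_k$ is the same. It is therefore uncorrelated with the remainder, whose variance is again $(1-\varrho_k^2)D_k$. It follows that the transferred amounts are mutually uncorrelated, and that $\tilde\zeta_k$ is uncorrelated with $\chi_k$. At all times, uniformly in $k$,
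\begin{equation}\label{eq:var}
\begin{split}
\operatorname{Var}_G\tilde\zeta_k&\le D_k,\\
\operatorname{Var}_G\chi_k&\le\frac{\varrho_k^2D_k}{1-e^{-2\lambda_k(1+a_k)\Delta}}=(1+o(1))\frac{1-D_k}{1+a_k}.
\end{split}
\end{equation}

\emph{Step 5: the nonlinear part.} Let
\[
\dot z^L=-Az^L+d^L+A\Psi^L,\qquad z^L(0)=0,
\]
and put $z=\sum_Lz^L$. Transmissions do not change $\tilde\zeta_k+\chi_k$. So \eqref{eq:mode} and \eqref{eq:dist} give, for $t<\tau$ and $k\le M$,
\begin{equation}\label{eq:split}
\xi_k(t)=e^{-\lambda_kt}\xi_k(0)+\tilde\zeta_k+\chi_k+\nu(z\phi_k).
\end{equation}

For $L\le\kappa$, we claim that $\|\Xi^L\|_\infty\le2\beta_L\Delta_L$ before $\tau$. Suppose that this holds for the value $\Xi$ at a transmission. A time $\alpha\Delta_L$ later, with $0\le\alpha\le1$, the value is
\[
(1-\alpha)\Xi+\alpha(\Xi-\hat\Xi)+\int d^L\,dt' .
\]
By \eqref{eq:dL}, its norm is at most $(2(1-\alpha)+\alpha+\alpha)\beta_L\Delta_L$. The claim follows by induction.

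Since $z^L=\Xi^L-\int_0^tAH_{t-t'}\Xi^L(t')\,dt'$, estimate \eqref{eq:band} gives $\|z^L\|_\infty\le C\beta_L\Delta_L$. For $L>\kappa$, it gives $\|z^L\|_\infty\le C\beta_L/L^2$ directly. In both cases,
\[
\|z^L\|_\infty\le CN^{-\eta/2}\kappa^{n/2}\min\{(L/\kappa)^s,\kappa/L\}.
\]
Summing over $L$, we find that before $\tau$,
\begin{equation}\label{eq:z}
\|z\|_\infty\le C\kappa^{n/2},\quad\|A^{-s/2}z\|\le CN^{-\eta/2}\kappa^{n/2-s}\ln N .
\end{equation}

\emph{Step 6: error and power.} Lemma \ref{lem:stay} in the Appendices shows that $\tau\le N^3$ has negligible probability. We always have $\|\mu-\nu\|_{-s}\le C$ and $\sum_i|w_i|^2\le U^2$, so this event may be ignored. The rest phase and the first term of \eqref{eq:split} have mean-square contributions $O(N^{-2}\ln^2N)$ to $N\mathcal E$. This is $o(\kappa^{n-2s})$.

Now use \eqref{eq:tail}, \eqref{eq:split} and \eqref{eq:z}, together with the second-moment bounds from \eqref{eq:subg} and \eqref{eq:var}. They give
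\[
N\mathcal E\le(1+o(1))\sum_{k\le M}\lambda_k^{-s}\Big(D_k+\frac{1-D_k}{1+a_k}\Big)+o(\kappa^{n-2s}).
\]
Before $\tau$ we have $\sum_i|w_i|^2=\mu(|\nabla\Psi|^2)$. So \eqref{eq:samp} and \eqref{eq:small} give
\[
\mathcal Q\le(1+o(1))\sum_{k\le M}\lambda_k\frac{a_k^2(1-D_k)}{1+a_k}+o(\kappa^{n+2}).
\]
Formula \eqref{eq:weyl} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:finish}
\begin{proof}
The lower bounds are Theorem \ref{thm:converse}. For the upper bounds, fix $b'\in(0,\infty)$ and $\alpha\in(0,1)$. Apply Theorem \ref{thm:law} with parameter $b'$ and
\[
\kappa^{n+2}=\frac\alpha\Lambda\min\Big\{\frac{Q_N}{\mathsf p(b')},\frac{I_N}{\mathsf r(b')}\Big\}.
\]
For large $N$ the scheme has $\mathcal R\le r_N$, and Lemma \ref{lem:power} gives $\mathcal P\le P$. Its error satisfies
\[
N\mathcal E\le(1+o(1))\Lambda\mathsf e(b')(\kappa^{n+2})^{-\theta}.
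\]
After $N\to\infty$, let $\alpha\uparrow1$.

In case (b), take $b'=b$ if $b>0$, and let $b'\downarrow0$ if $b=0$. In case (a), the rate term determines $\kappa$, and we let $b'\to\infty$. Substitute $x=(b')^{-1/(s+1)}x'$ in the integrals, and use $a\le x^{-s-1}\le1+a$ for dominated convergence. This gives
\[
\mathsf e(b')\,\mathsf r(b')^\theta\to\mathsf e_*(\theta\mathsf e_*)^\theta,
\]
as required. The last assertion of the theorem follows because every subsequence has a further subsequence along which $I_N/Q_N$ converges in $[0,\infty]$.
\end{proof}

\begin{remark}
When $r$ is of order $N$ or larger, the relevant length scale is $1/\kappa\asymp N^{-1/(n+2)}$. At this bandwidth, a kernel estimate of the density gradient from independent samples has variance of order one. In \cite{zheng}, such fluctuations enter as an estimation error. Here they are the signal that the monitor encodes and the swarm removes.
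\end{remark}

\section{A planar example}\label{sec:example}
The numbers in this section are evaluations of Theorem \ref{thm:main}; no simulation is involved. The substitution $t=x^{-2s-2}$ and an integration by parts give
\[
\mathsf e(0)=\frac1{2s+2}\,\mathrm B\Big(\frac{2s-n}{2s+2},\frac{n+1-s}{2s+2}\Big),\qquad\mathsf p(0)=\theta\,\mathsf e(0),
\]
where $\mathrm B$ is Euler's beta function.

Take a smooth planar domain of unit area and $s=3/2$. Then $\theta=1/4$, $\Lambda=1/(2\pi)$, $\mathsf e_*=5/3$ and $\mathsf e(0)\approx1.55$. With rounded constants,
\[
E_N(P,r)\approx
\begin{cases}
0.148\,N^{-1}(\sigma/r)^{1/4},&N^\gamma\le r\ll N,\\[2pt]
0.123\,N^{-5/4}\big(\frac{\sigma^2}{P-P_0}\big)^{1/4},&r\gg N.
\end{cases}
\]
The target enters these formulas only through $P_0$. They cross at $r\approx2.1\,N(P-P_0)/\sigma$. Well below this rate, halving the mean-square error takes sixteen times as many bits, and a larger fixed power budget does not help to leading order. Well above it, halving the error takes sixteen times the excess power, even if each robot is given the positions of all the others.

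\section{Conclusions}\label{sec:end}
Under the assumptions of Theorem \ref{thm:main}, we found the leading term of the least error with which a monitor can hold a noisy swarm at a target density. One common velocity field attains it, so labels and private memory bring no gain to leading order.

The encoder used in the proof searches a codebook of superpolynomial size, and an efficient encoder with the same constant remains to be found. We have not treated delays, event-triggered messages, position-dependent noise, or the range $s\ge n+1$. For rates that grow more slowly than every power of $N$, only the lower bound is proved.

\section*{Appendices}
We use the notation of the proof of Theorem \ref{thm:law}.

\subsection{Balanced configurations}
\begin{lemma}\label{lem:bal}
If $\mu$ is balanced, then every ball of radius $R\ge h$ has $\mu$-measure at most $CR^n$, and \eqref{eq:samp} and \eqref{eq:tail} hold. If also $\tn\Psi\le U$, then \eqref{eq:dL} holds.
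\end{lemma}
\begin{proof}
Balance gives $\mu(\psi_j)\le Ch^n$, which implies the bound for balls. For $F\in C^1(\bar\omega)$, write
\[
F=\sum_j\psi_jF(x_j)+\sum_j\psi_j(F-F(x_j)).
\]
With $O_j=\{x\in\bar\omega:|x-x_j|\le Ch\}$, it follows that
\begin{equation}\label{eq:quad}
|(\mu-\nu)(F)|\le C\sum_jh^n\sup_{O_j}\big(\delta|F|+h|\nabla F|\big).
\end{equation}

Let $f\in V_K$ and $i\in\{1,2\}$. Extend $\nabla^if$ to $\mathbb R^n$ with a Sobolev extension operator, and apply Sobolev's inequality on balls of radius $Ch$. By bounded overlap and Lemma \ref{lem:std}(ii),
\[
\sum_jh^n\sup_{O_j}|\nabla^if|^2\le C\sum_{l=0}^nh^{2l}\|f\|_{W^{i+l,2}}^2\le CK^{2i-2}\|\nabla f\|^2 .
\]
Since $hK=\delta$, taking $F=|\nabla f|^2$ in \eqref{eq:quad} proves \eqref{eq:samp}.

Next take $F_x(y)=\nabla\Psi(y)\cdot\nabla_yH_{L^{-2}}(x,y)$. We have $\kappa,L\le K$, so Lemma \ref{lem:std}(iii) gives
\[
\delta|F_x(y)|+h|\nabla F_x(y)|\le C\delta UL^{n+1}e^{-L^2|x-y|^2/C}.
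\]
By \eqref{eq:quad}, the function
\[
(\mu-\nu)(F_x)=\sum_ke^{-\lambda_k/L^2}d_k\phi_k(x)
\]
is bounded by $C\delta LU$. Applying Lemma \ref{lem:std}(iv) to the multiplier $\varphi(v)e^v$ proves \eqref{eq:dL}.

Finally, for $R\ge K$, Lemma \ref{lem:std}(iii) and the bound for balls give
\[
\sum_{\lambda_k\le4R^2}\mu(\phi_k)^2\le C\iint H_{R^{-2}}\,d\mu\,d\mu\le C\max\{1,(hR)^n\}.
\]
Multiply by $R^{-2s}$ and sum over $R=2^jK$, $j\ge0$. Since $2s>n$ and $hK\le1$, this proves \eqref{eq:tail}.
\end{proof}

\subsection{Probability of leaving the operating regime}
\begin{lemma}\label{lem:stay}
The probability that $\tau\le N^3$ is negligible, uniformly in the positions at the start of the rest phase.
\end{lemma}
\begin{proof}
We use only Steps 1--5 of the proof of Theorem \ref{thm:law}. There are three causes of stopping.

\emph{Coding failure.} At a transmission, \eqref{eq:subg} and \eqref{eq:var} give
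\[
\E e^{\alpha\cdot\mathsf x}\le e^{\sum v_k\alpha_k^2/2},\qquad v_k=\frac{(1+C\delta)\varrho_k^2}{1-\varrho_k^2}.
\]
Average over a standard Gaussian vector $\alpha$, as in \cite{hsu}. For large $N$,
\[
\E e^{|\mathsf x|^2/2}\le\prod_k(1-v_k)^{-1/2}\le e^{(1+\varepsilon/2)\Delta I}.
\]
The last step holds because $\max_kv_k$ and the relative errors in $v_k\approx2\Delta\iota_k$ are bounded by negative powers of $N$, whereas $\varepsilon=1/\ln N$. So $|\mathsf x|^2>2\ell$ has probability at most $e^{-\varepsilon\Delta I/2}$, which is negligible. The error in Lemma \ref{lem:code} is also negligible, and an active phase has polynomially many transmissions.

\emph{Large field.} By \eqref{eq:var}, $a_k^2\operatorname{Var}_G\chi_k\le2a_k$. This bound is nonincreasing in $k$, and $\sum a_k\lambda_k\le C\kappa^{n+2}$. Lemma \ref{lem:sup}, applied to the coded modes, gives
\[
\tn{\Psi^0_t}\prec\kappa^{(n+2)/2}=N^{-\eta/4}U
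\]
for each $t$. Take a time grid of polynomial size that contains the transmission times. Except with negligible probability, $\tn{\Psi^0}\le U/4$ at all grid times. Between transmissions, $\Psi^0$ solves a linear equation whose generator has polynomially bounded norm. A fine enough grid therefore gives $\tn{\Psi^0}\le U/2$ throughout. By \eqref{eq:small}, this excludes stopping through $\tn\Psi\ge U$ unless a coding failure occurs.

\emph{Imbalance.} Fix $\psi=\psi_j$. For $0<u\le1$ and $R=h+\sqrt u$, we claim that
\begin{equation}\label{eq:gradpsi}
|\nabla H_u\psi(x)|\le Ch^nR^{-n-1}e^{-|x-x_j|^2/(CR^2)} .
\end{equation}
For $u\ge h^2$, this follows directly from Lemma \ref{lem:std}(iii). For $u<h^2$, apply the same lemma to
\[
\nabla H_u\psi(x)=\int\nabla_xH_u(x,y)(\psi(y)-\psi(x))\,d\nu(y),
\]
using the support and the Lipschitz constant of $\psi$. If $\mu$ is balanced, \eqref{eq:gradpsi} and Lemma \ref{lem:bal} imply
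\begin{equation}\label{eq:mugrad}
\mu(|\nabla H_u\psi|)\le\frac{Ch^n}R,\qquad\mu(|\nabla H_u\psi|^2)\le\frac{Ch^{2n}}{R^{n+2}} .
\end{equation}

Let $t_*=N^\eta K^{-2}$. Fix $t\le N^3$ and put $t'=(t-t_*)_+$. It\^o's formula gives
\begin{align*}
(\mu_t-\nu)(\psi)={}&(\mu_{t'}-\nu)(H_{t-t'}\psi)\\
&+\frac1N\sum_i\int_{t'}^t\nabla H_{t-u}\psi(X_i)\cdot\big(w_i\,du+\sqrt2\,dB_i\big).
\end{align*}
We work on $\{t\le\tau\}$. Since $|w_i|\le CN^{\eta/4}$, estimates \eqref{eq:mugrad} and \eqref{eq:eta} bound the drift term by
\[
CN^{\eta/4}h^n\sqrt{t_*}\le C\delta^2h^n .
\]
By \eqref{eq:mugrad}, the martingale stopped at $\tau$ has quadratic variation at most $Ch^n/N\le C\delta^4h^{2n}$. So it is $\prec\delta^2h^n$.

It remains to bound the first term. The law of $X(0)$ is at most $2\nu^{\otimes N}$, so Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
[(\mu_0-\nu)(f)]_q\le C_q\big(N^{-1/2}\|f\|+N^{-1}\|f\|_\infty\big).
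\end{equation}
If $t'=0$, this shows that the first term is $\prec\delta^2h^n$.

If $t'>0$, consider
\[
G=\sum_{k\le M}\big(e^{-\lambda_kt'}\xi_k(0)+\tilde\zeta_k(t')+\chi_k(t')\big)\phi_k+z(t').
\]
By \eqref{eq:split}, its first $M$ coefficients are the $\xi_k(t')$. The operator $H_{t_*}$ multiplies each higher mode by $e^{-\lambda_kt_*}\le e^{-N^\eta}$. So, up to a negligible quantity, the first term is $N^{-1/2}\nu(GH_{t_*}\psi)$. This is at most $Ch^nN^{-1/2}\|G\|_\infty$ in absolute value.

On $V_K$ we have $\|f\|_\infty\le CK^{n/2}\|f\|\le C\sqrt N\|f\|$. Hence \eqref{eq:ros} gives $[\sum_{k\le M}\alpha_k\xi_k(0)]_q\le C_q|\alpha|$. Lemma \ref{lem:sup}, together with \eqref{eq:subg}, \eqref{eq:var} and \eqref{eq:z}, now yields
\[
1_{\{t\le\tau\}}\|G\|_\infty\prec K^{n/2}\le\delta^2\sqrt N .
\]

We have shown that $1_{\{t\le\tau\}}|(\mu_t-\nu)(\psi_j)|\prec\delta^2h^n$, uniformly in $t$ and $j$. Except with negligible probability, this quantity is below $\delta h^n/2$ for all $j$ and all times in any fixed grid of polynomial size. The drifts are bounded by $CN^{\eta/4}$. By the standard moment bounds for increments of reflected diffusions, the grid can be chosen so that no robot moves more than $N^{-3}$ within a grid interval, except with negligible probability. Such a move changes $\mu(\psi_j)$ by at most $CN^{-3}/h=o(\delta h^n)$. Comparing time $\tau$ with the last grid time not exceeding it excludes stopping through imbalance.
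\end{proof}

\end{document}
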